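\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\sF{\mathcal{F}}
\newcommand\sI{\mathcal{I}}
\newcommand\sJ{\mathcal{J}}
\newcommand\Err{\mathrm{Err}}
\newcommand\DE{\mathrm{DE}}
\newcommand\nseed{n_{\mathrm{seed}}}
\newcommand\npool{n_{\mathrm{pool}}}
\newcommand\wseed{w_{\mathrm{seed}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Data Efficiency of Uncertainty Sampling:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

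\begin{abstract}
Uncertainty sampling tends to save the most labels on problems with little noise. For logistic regression, Mussmann and Liang (2018) explained this with a lower bound on the asymptotic data efficiency that is inversely proportional to the limiting error. We give a short proof of this bound from two elementary lemmas. We also find that the printed statement needs a correction. Its proof uses the information matrix identity, which does not follow from its calibration assumption, and we give a counterexample. Under the original assumptions, we prove the bound with one additional factor, which cannot be improved. The factor equals one when the identity holds, and in particular when the model is well-specified.
\end{abstract}

\section{Introduction}

Uncertainty sampling \citep{lewis1994} tries to reduce the cost of labeling by querying the points nearest to the current decision boundary. How much it saves depends heavily on the dataset. \citet{mussmann2018} traced this variation to the error $\Err$ of the limiting classifier. Their main result (Theorem~4.1 there) concerns a two-stage version of the algorithm for logistic regression. It states that, for target errors $\epsilon$ close to $\Err$, the factor of labels saved over random sampling satisfies
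\begin{align}
\label{eq:original}
\DE(\epsilon) > \frac{s}{4\Err},
\end{align}
where $s$ compares the spread of the inputs on and off the decision boundary.

The intuition behind \eqref{eq:original} is brief, but the original proof passes through fourteen lemmas. How much of this work is needed? We show that two short lemmas suffice. The first computes the expected error of logistic regression on any sample whose loss gradients are martingale differences, and it serves for the seed round, the passive learner and the active learner alike. The second contains the main idea. If we condition on the margins of the pool points near the boundary, but leave the other margins hidden, then the active queries form such a sample.

One qualification is unavoidable: under the assumptions as printed, \eqref{eq:original} can be false. The original proof equates the covariance of the loss gradient with the expected Hessian, and the assumptions do not imply this identity. Without adding any assumption, we prove
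\begin{align}
\label{eq:corrected}
\DE(\epsilon) > \frac{\kappa s}{4\Err},
\end{align}
where $\kappa>0$ is the smallest eigenvalue of the first matrix relative to the second. Whenever the identity holds, $\kappa=1$ and we recover \eqref{eq:original} exactly. Proposition~\ref{prop:example} shows that in general $\kappa$ can be neither removed nor improved.

\section{Setup}

We use the setting of \citet{mussmann2018}. A pool consists of $\npool$ independent draws $(x,y)$ from a distribution $P$, and each label $y\in\{-1,1\}$ is hidden until it is queried. An input is $x=(x_0,x_1,\dots,x_d)$, where $x_0=1$ is a bias coordinate and the other coordinates have a density $p$.

\subsection{Logistic Regression}

Let $\sigma(t)=1/(1+e^{-t})$ and $\ell_w(x,y)=-\log\sigma(y\,w\cdot x)$. Training on a sample returns the minimizer $\hat w$ of the average loss. If there is no unique minimizer, it may return anything. Let $w^*$ minimize $\E[\ell_w]$, let $Z(w)=\Pr[\sgn(w\cdot x)\ne y]$ be the zero-one loss, and call $\Err=Z(w^*)$ the \emph{limiting error}.

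\subsection{Two-stage Uncertainty Sampling}

Given a budget of $n$ labels, the passive learner trains on $n$ random pool points. The active learner first trains on $\nseed$ random pool points to obtain $\wseed$. It then makes $n-\nseed$ further queries without replacement. Each is a uniformly random remaining point with probability $\alpha\in(0,1)$, and otherwise is the remaining point that minimizes $|\wseed\cdot x|$. The final classifier is trained on these second-stage queries.

\subsection{Data Efficiency}

For either learner, let $\epsilon_n=\E[Z(\hat w)]$ be the expected error with budget $n$, and let $n(\epsilon)=\max\{n:\epsilon_n\ge\epsilon\}$. The \emph{data efficiency} is
\begin{align}
\DE(\epsilon)=\frac{n_{\mathrm{passive}}(\epsilon)}{n_{\mathrm{active}}(\epsilon)}.
\end{align}

\section{Theoretical Analysis}

\subsection{Sketch of Main Result}

By convexity and Taylor's theorem, the excess error $Z(\hat w)-\Err$ is nearly a quadratic form in the average gradient at $w^*$. If the gradients are martingale differences, the cross terms have mean zero, so we can read off a constant $V$ with $\epsilon_n-\Err\sim V/n$. The data efficiency tends to the ratio of the two learners' constants. A point contributes to the Hessian with weight $\sigma(1-\sigma)$. This weight is $1/4$ on the decision boundary, while its population average is below $\Err$, which accounts for the factor $1/(4\Err)$.

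\subsection{Notation}

After translating and rotating the inputs, we may take $w^*=\|w^*\|e_1$. The subscript $-1$ deletes coordinate $1$ from a vector, or row and column $1$ from a matrix. The bias coordinate is kept. We write $P_w$ and $\E_w$ for the distribution of $(x,y)$ conditioned on $w\cdot x=0$, under which $x$ has density proportional to $p$ on that hyperplane.

Let $q=\sigma(-|w^*\cdot x|)$ and $m=\E[q(1-q)]$. The gradient and Hessian of $\ell_w(x,y)$ at $w^*$ are
\begin{align}
g=-y\,\sigma(-y\,w^*\cdot x)\,x, \qquad h=q(1-q)\,xx^\top,
\end{align}
and $\E[g]=0$ by the definition of $w^*$. We will need four matrices:
\begin{align}
\sI=\E[h],\qquad \sJ=\E[gg^\top],\qquad Q=\tfrac14\E_{w^*}[xx^\top],\qquad H=\tfrac12\nabla^2Z(w^*).
\end{align}

\subsection{Assumptions}

The following assumptions are in force throughout. They are those of \citet{mussmann2018}, with the same numbering, except that Assumption~\ref{as:cont} is weaker: the original asks for $p$ and its conditional densities to be Lipschitz.

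\begin{assumption}[Pool]\label{as:pool}
$\npool/n\to\infty$.
\end{assumption}

\begin{assumption}[Seed]\label{as:seed}
$\nseed=o(n)$, and $\nseed=\Omega(n^\rho)$ for some $\rho>0$.
\end{assumption}

\begin{assumption}[Support]\label{as:bounded}
$\|x\|\le R$ almost surely, for a constant $R\ge1$.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
The density $p$ is continuous.
\end{assumption}

\begin{assumption}[Local gradient]\label{as:local}
$\E_w[g]=0$ for all $w$ in a neighborhood of $w^*$.
\end{assumption}

\begin{assumption}[Zero-one loss]\label{as:z}
At $w^*$, the function $Z$ is twice differentiable and has a local minimum, and $H\neq0$.
\end{assumption}

\begin{assumption}[Calibration]\label{as:cal}
$\Pr[y=1\mid w^*\cdot x]=\sigma(w^*\cdot x)$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$w^*\ne0$, $\Err>0$, $\E[xx^\top]\succ0$, and $p_0:=\int_{w^*\cdot x=0}p>0$.
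\end{assumption}

\subsection{Proofs}

We state the two lemmas and then the results. The appendix contains complete proofs.

\subsubsection{Rates Lemma for Martingale Samples}

\begin{lemma}
\label{lem:rates}
For each $n$, let $(x^{(i)},y^{(i)})_{i\le k}$ be a sample with $\|x^{(i)}\|\le R$ that is adapted to a filtration $(\sF_i)$, where $k\to\infty$ as $n\to\infty$. Suppose that its gradients and Hessians at $w^*$ satisfy
\begin{align}
\label{eq:mart}
\E[g_i\mid\sF_{i-1}]=0,\qquad
\E[h_i\mid\sF_{i-1}]=A+o(1),\qquad
\E[g_ig_i^\top\mid\sF_{i-1}]=B+o(1)
\end{align}
as $n\to\infty$, uniformly over $i$ and the history, for fixed matrices $A\succ0$ and $B$. Then the weights $\hat w$ trained on the sample satisfy
\begin{itemize}
\item[(a)] $\Pr[\|\hat w-w^*\|>r]\le e^{-\Omega(k)}$ for each fixed $r>0$, and
\item[(b)] $k\,(\E[Z(\hat w)]-\Err)\to\tr(HA^{-1}BA^{-1})$.
\end{itemize}
\end{lemma}

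\subsubsection{Calculations for the Two Algorithms}

Randomly chosen pool points are independent draws from $P$, so the passive sample and the seed sample satisfy \eqref{eq:mart} with $A=\sI$ and $B=\sJ$. The second-stage queries are dependent, because they come from ranking one shared pool. The next lemma deals with this.

\begin{lemma}
\label{lem:active}
Conditioned on an event of probability $1-o(1/n)$, and for a suitable filtration, the second-stage queries satisfy \eqref{eq:mart} with the matrices
\begin{align}
A_\alpha=(1-\alpha)Q+\alpha\sI,\qquad B_\alpha=(1-\alpha)Q+\alpha\sJ.
\end{align}
\end{lemma}

Since $0\le Z\le1$, this conditioning changes the expected error by $o(1/n)$. Also, $n-\nseed\sim n$. Lemma~\ref{lem:rates}(b) therefore gives both learning curves:
\begin{align}
\label{eq:curve}
n(\epsilon_n-\Err)\to V(\alpha):=\tr(HA_\alpha^{-1}B_\alpha A_\alpha^{-1}),
\end{align}
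where $\alpha=1$ stands for the passive learner. We have $V(\alpha)>0$, because $\sI,\sJ\succ0$ by Assumption~\ref{as:nondeg} and $H$ is a nonzero positive semidefinite matrix by Assumption~\ref{as:z}.

\subsubsection{Results}

\begin{definition}
Following \citet{mussmann2018}, let
\begin{align}
C_0=4Q_{-1},\qquad C_1=\sI_{-1}/m,\qquad 1/s=\|C_0^{-1/2}C_1C_0^{-1/2}\|_2 .
\end{align}
In addition, let $\kappa$ and $\kappa'$ be the smallest and largest eigenvalues of $\sI^{-1/2}\sJ\sI^{-1/2}$.
\end{definition}

Here $C_0\succ0$, since $x$ has a density on the hyperplane $x_1=0$ under $P_{w^*}$. The definition gives $C_1\preceq C_0/s$ and $\kappa\sI\preceq\sJ\preceq\kappa'\sI$. If the model is well-specified, then $\E[gg^\top\mid x]=h$, so $\sJ=\sI$ and $\kappa=\kappa'=1$.

\begin{theorem}
\label{thm:main}
The limit $\DE_0=\lim_{\alpha\downarrow0}\lim_{\epsilon\downarrow\Err}\DE(\epsilon)$ exists, and
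\begin{align}
\label{eq:limit}
\DE_0=\frac{\tr(H\sI^{-1}\sJ\sI^{-1})}{4\tr(H_{-1}C_0^{-1})}\ \ge\ \frac{\kappa s}{4m}\ >\ \frac{\kappa s}{4\Err}.
\end{align}
Hence, for every sufficiently small $\alpha>0$, there is an $\epsilon_0>\Err$ such that \eqref{eq:corrected} holds for all $\epsilon\in(\Err,\epsilon_0)$. In particular, the original bound \eqref{eq:original} holds if $\sJ=\sI$, or merely if $\sJ\succeq\sI$.
\end{theorem}

The companion two-sided bound \citep[Theorem~4.2]{mussmann2018} follows from the same formula. Its printed form is the case $\kappa=\kappa'=1$.

\begin{theorem}
\label{thm:two}
Suppose that $x_1$ is symmetric about $0$ and independent of $x_{-1}$. Then $s=1$, and for every sufficiently small $\alpha>0$ there is an $\epsilon_0>\Err$ such that, for all $\epsilon\in(\Err,\epsilon_0)$,
\begin{align}
\frac{\kappa}{4\Err}<\DE(\epsilon)<\frac{\kappa'}{2\Err}.
\end{align}
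\end{theorem}

Our last result justifies the factor $\kappa$. It is not used in proving the theorems.

\begin{proposition}
\label{prop:example}
Fix $d\ge2$ and $\gamma\in(0,1)$. There is a sequence of distributions satisfying all of the original assumptions and the hypothesis of Theorem~\ref{thm:two}, along which
\begin{align}
s=1,\qquad \kappa\to\gamma^2,\qquad 4\Err\cdot\DE_0\to\gamma^2+\frac{1-\gamma^2}{d}<1.
\end{align}
\end{proposition}

For example, $d=2$ and $\gamma=1/2$ give the limit $5/8$. Far enough along this sequence, \eqref{eq:original} fails for every small $\alpha$ once $\epsilon$ is close to $\Err$. Taking $d$ large shows that \eqref{eq:corrected} is tight to within a factor arbitrarily close to one, with $\kappa$ near any value in $(0,1)$.

\section{Discussion and Related Work}

The theorem, the plan of comparing asymptotic variances through the Hessian of $Z$, the observation that this Hessian ignores the direction of $w^*$, and the inequality $\Err/2<m<\Err$ are all due to \citet{mussmann2018}. Theirs is the only earlier proof that we know. It treats consistency, tail bounds and variances in turn for each learner, proves two Lipschitz perturbation estimates for hyperplanes, and inverts block matrices. Here a single inequality gives consistency, tails and the rate together, dominated convergence replaces the perturbation estimates, and dividing one equation by $\alpha$ replaces the block inversion. The original also invokes the law of large numbers and the central limit theorem for the dependent second-stage queries. Lemma~\ref{lem:active} handles that dependence explicitly, and no central limit theorem is needed.

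Where does the original argument lose $\kappa$? The appendix lemma that supports its Lemma~4.4 factors $\E[x_ix_j\,\sigma(-y\,w^*\cdot x)^2\mid x_1]$ into two conditional expectations. This is valid when $y$ and $x_{-1}$ are independent given $x_1$. Calibration fixes how many mistakes occur at each margin, but not where they occur within that slice. In our counterexample they occur near the center of the slice. There they do little to tilt the boundary, so passive learning does better than \eqref{eq:original} allows.

The techniques in Lemma~\ref{lem:rates} are standard. The sandwich $A^{-1}BA^{-1}$ goes back to \citet{huber1967} and \citet{white1982}. \citet{hjort1993} explain how convexity removes the need for a separate consistency proof. \citet{frostig2015} obtain the leading constant of the expected excess risk for independent samples from concentration and Taylor's theorem, and \citet{chaudhuri2015} adapt this to a well-specified two-stage learner that samples with replacement. Related trace formulas are given by \citet{kolossov2023} for independent subsampling, and by \citet{setoudehtazangi2026} for the zero-one loss, assuming asymptotic normality and uniform integrability.

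Martingale arguments are also familiar for adaptive designs \citep{lai1982,lee2026}. Those works take the model to be well-specified, so that the gradient is centered given the input. Under Assumption~\ref{as:local} it is centered only on hyperplanes near the boundary, which is why Lemma~\ref{lem:active} reveals so little about the pool. The conditional independence used there is the usual one for samples ranked by one coordinate \citep{bhattacharya1974}. What we add is the choice of which margins to reveal.

\section{Appendix}

The only result we quote is the Azuma--Hoeffding inequality \citep{azuma1967}: if $\xi_1,\dots,\xi_k$ are martingale differences with $|\xi_i|\le b$, then $\Pr[|\frac1k\sum_i\xi_i|\ge r]\le2\exp(-kr^2/(2b^2))$.

\subsection{Rates}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
Let $L$ be the average loss on the sample, let $\bar g=\nabla L(w^*)$, and let $2a$ be the smallest eigenvalue of $A$. Fix a small $r>0$. By \eqref{eq:mart} and Azuma--Hoeffding applied to each entry, the event
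\[
E=\{\|\bar g\|<ar,\ \ \|\nabla^2L(w^*)-A\|\le r\}
\]
fails with probability at most $e^{-\Omega(k)}$.

Suppose that $E$ holds. The third derivatives of $L$ are bounded in terms of $R$ alone, so $\nabla^2L=A+O(r)\succeq aI$ on the ball $\|w-w^*\|\le r$. On this ball,
\[
(w-w^*)\cdot\nabla L(w)\ \ge\ a\|w-w^*\|^2-\|\bar g\|\,\|w-w^*\|.
\]
The right side is positive on the boundary, so $L$ attains its minimum over the ball in the interior. As $L$ is convex, and strictly so on the ball, that point is the unique global minimizer $\hat w$. This proves (a).

Since $\nabla L(\hat w)=0$, the same inequality gives $\|\hat w-w^*\|\le\|\bar g\|/a$. Integrating the Hessian from $w^*$ to $\hat w$ gives $0=\bar g+(A+O(r))(\hat w-w^*)$, and so $\hat w-w^*=-A^{-1}\bar g+O(r\|\bar g\|)$. By Assumption~\ref{as:z}, $Z(w^*+v)=\Err+v^\top Hv+o(\|v\|^2)$. Therefore
\[
\big|Z(\hat w)-\Err-\bar g^\top A^{-1}HA^{-1}\bar g\big|\ \le\ \eta(r)\|\bar g\|^2+O(1)\,\mathbf 1_{E^c},
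\]
where $\eta(r)$ does not depend on $n$ or the sample and tends to $0$ with $r$. The last term covers the case that $E$ fails, because the left side is always bounded.

Martingale differences are orthogonal, so $k\,\E[\bar g\bar g^\top]=\frac1k\sum_i\E[g_ig_i^\top]\to B$. Multiplying the last display by $k$ and taking expectations,
\[
\limsup_{n\to\infty}\big|k(\E[Z(\hat w)]-\Err)-\tr(HA^{-1}BA^{-1})\big|\le\eta(r)\tr B.
\]
Letting $r\to0$ proves (b).
\end{proof}

\subsection{Conditions for the Active Learner}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
\emph{The event.} Let $\pi(r)=\Pr[|w^*\cdot x|\le r]$. This is positive for $r>0$, since $p$ is continuous and $p_0>0$, and it tends to $0$ with $r$. Among the $N=\npool-\nseed$ points outside the seed, call a point \emph{near} if $|\wseed\cdot x|\le2r$ and \emph{far} otherwise. Let $G$ be the event that
\[
\|\wseed-w^*\|\le r/R \qquad\text{and}\qquad n\le\#\{\text{near points}\}\le2\pi(3r)N.
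\]
For fixed $r$, the first condition fails with probability $o(1/n)$, by Lemma~\ref{lem:rates}(a) and Assumption~\ref{as:seed}. When it holds, the near region contains the fixed slab $|w^*\cdot x|\le r$ and lies within the fixed slab $|w^*\cdot x|\le3r$. Since $N/n\to\infty$, Azuma--Hoeffding for the numbers of points in these two slabs gives $\Pr[G^c]=o(1/n)$. This holds for every fixed $r$, so it also holds for a sequence $r=r_n$ that tends to $0$ slowly enough. Fix such a sequence, and take $n$ large.

\emph{The filtration.} Let $\sF_0$ reveal the seed data, which points are near, and the margin $\wseed\cdot x$ of each near point. Then $G\in\sF_0$, and we condition on $G$ from now on. Given the seed, we have revealed a function of each pair $(x,y)$ separately, so the $N$ pairs remain independent. A near pair with margin $b$ has law $P_w$, where $w=\wseed-be_0$ is within $3r$ of $w^*$. A far pair has the law $P_{\mathrm{far}}$ of a draw from $P$ conditioned to be far.

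Let $\sF_i$ also reveal the pool indices and values of the first $i$ second-stage queries. A near point always remains, so the next index is determined by what has been revealed and by the algorithm's fresh randomness. By induction, the unqueried pairs stay independent with the laws above. The near points make up at most a fraction $2\pi(3r)N/(N-n)=o(1)$ of them. Hence, given $\sF_{i-1}$, query $i$ is drawn from a mixture that puts weight $\alpha+o(1)$ on $P_{\mathrm{far}}$ and the rest on laws $P_w$ with $\|w-w^*\|\le3r$.

\emph{The moments.} Under each such $P_w$, the mean of $g$ is $0$ by Assumption~\ref{as:local}. Also, $|w^*\cdot x|\le3rR$, so $h$ and $gg^\top$ both equal $\frac14xx^\top+o(1)$, whatever the label. Let $x^w(z)$ be the point on the hyperplane $w\cdot x=0$ with $(x_2,\dots,x_d)=z$. Since $p$ is continuous with bounded support and $p_0>0$, dominated convergence gives
\[
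\E_w[xx^\top]=\frac{\int x^w(z)\,x^w(z)^\top\,p(x^w(z))\,dz}{\int p(x^w(z))\,dz}\ \longrightarrow\ 4Q\qquad\text{as }w\to w^*.
\]
Thus $h$ and $gg^\top$ both have mean $Q+o(1)$ under $P_w$, uniformly over $\|w-w^*\|\le3r$.

Under $P_{\mathrm{far}}$, the mean of $g$ is also exactly $0$, because $g$ integrates to $0$ over the whole space and, hyperplane by hyperplane, over the near region. That region has probability at most $\pi(3r)=o(1)$, so $h$ and $gg^\top$ have means $\sI+o(1)$ and $\sJ+o(1)$ under $P_{\mathrm{far}}$. Averaging over the mixture gives \eqref{eq:mart}.
\end{proof}

\subsection{Main Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:curve}, for either learner $n(\epsilon)$ is finite and tends to infinity as $\epsilon\downarrow\Err$. The inequalities $\epsilon_{n(\epsilon)+1}<\epsilon\le\epsilon_{n(\epsilon)}$ then give $(\epsilon-\Err)\,n(\epsilon)\to V(\alpha)$. Hence $\DE(\epsilon)\to V(1)/V(\alpha)$.

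Write $H\succeq0$ as a sum of nonzero terms $cc^\top$. Since $Z$ is constant along the ray through $w^*$, we have $H_{11}=0$, so every $c$ has $c_1=0$. Fix one term and put $\tau=c_{-1}^\top C_0^{-1}c_{-1}>0$. The term contributes $v^\top B_\alpha v$ to $V(\alpha)$, where $A_\alpha v=c$.

\emph{Active learner.} Row and column $1$ of $Q$ are zero. After dividing row $1$ by $\alpha$, the system $A_\alpha v=c$ reads
\[
(\sI v)_1=0,\qquad \tfrac{1-\alpha}{4}\,C_0v_{-1}+\alpha(\sI v)_{-1}=c_{-1}.
\]
This system is nonsingular even at $\alpha=0$: the second equation gives $v_{-1}=4C_0^{-1}c_{-1}$, and the first then determines $v_1$, as $\sI_{11}>0$. So $v$ converges to this solution as $\alpha\to0$. Since $B_\alpha\to Q$, the contribution tends to $4\tau$.

\emph{Passive learner.} Let $u_1=0$ and $u_{-1}=C_0^{-1}c_{-1}$. Then $c\cdot u=\tau$ and $u^\top\sI u=m\,u_{-1}^\top C_1u_{-1}\le m\tau/s$. By Cauchy--Schwarz, the contribution at $\alpha=1$ is
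\[
c^\top\sI^{-1}\sJ\sI^{-1}c\ \ge\ \kappa\,c^\top\sI^{-1}c\ \ge\ \kappa\,\frac{(c\cdot u)^2}{u^\top\sI u}\ \ge\ \frac{\kappa s}{m}\,\tau.
\]

The values of $\tau$ sum to $\tr(H_{-1}C_0^{-1})$, so summing over $c$ gives the equality and the first inequality in \eqref{eq:limit}. Finally, calibration gives $\Err=\E[q]$, and $0<q<\frac12$ almost surely. Therefore
\begin{align}
\label{eq:m}
\Err/2<m<\Err,
\end{align}
which gives the last inequality.
\end{proof}

\subsection{Two-sided Bound}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Independence gives $C_1=C_0$, so $s=1$ and Theorem~\ref{thm:main} supplies the lower bound. By symmetry, $\E[q(1-q)x_1x_{-1}]=0$, so $\sI$ is block diagonal and $c^\top\sI^{-1}c=\tau/m$ for each $c$ above. Since $\sJ\preceq\kappa'\sI$, \eqref{eq:limit} and \eqref{eq:m} give $\DE_0\le\kappa'/(4m)<\kappa'/(2\Err)$.
\end{proof}

\subsection{Counterexample to the Printed Statement}

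\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Construction.} Write $x=(1,t,z)$, with $t\in\R$ and $z\in\R^{d-1}$ independent. Give $z$ a smooth even density $f$ that is positive on the open unit ball and zero elsewhere. On that ball, let $\varphi(z)=\gamma^{1-d}f(z/\gamma)/f(z)$. This function is bounded, and $\varphi f$ is the density of $\gamma z$. Writing $S=\E[zz^\top]$, we have
\begin{align}
\label{eq:phi}
\E[\varphi-1]=0,\qquad \E[(\varphi-1)z]=0,\qquad \E[(\varphi-1)zz^\top]=-(1-\gamma^2)S.
\end{align}
Let $T$ be large, and put $q=\sigma(-|t|)$ and $\chi=\mathbf 1\{|t|\ge T\}$. Give $t$ a smooth, even, compactly supported density $p_1$ with $p_1(0)>0$, and with so little mass in $(-T,T)$ that $\E[q\chi]\ge(1-1/T)\,\E[q]$. Draw the labels according to
\[
\Pr[y\ne\sgn t\mid x]=q+q\chi\,(\varphi(z)-1).
\]
This is a probability once $\sigma(-T)\sup\varphi\le1$.

\emph{Assumptions.} Given $x$, the mean gradient of the loss at $e_1$ is $\sgn(t)\,q\chi\,(\varphi-1)\,x$. It averages to zero by \eqref{eq:phi}, so $w^*=e_1$ by strict convexity. Calibration also follows from \eqref{eq:phi}. The model is well-specified in the slab $|t|<T$, which gives Assumption~\ref{as:local}. The density $p$ is smooth with compact support, so it and each of its conditional densities on affine subspaces are Lipschitz. Assumptions~\ref{as:bounded} and~\ref{as:nondeg} are clear, and Assumptions~\ref{as:pool} and~\ref{as:seed} do not involve the distribution. For $w$ near $e_1$, the classifier changes only inside the slab, so
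\[
Z(w)-\Err=\E\big[\Psi(-w_{-1}\cdot x_{-1}/w_1)\big],\qquad \Psi(b)=\int_0^b(2\sigma(t)-1)\,p_1(t)\,dt.
\]
The function $\Psi$ is smooth and nonnegative, with $\Psi(b)=p_1(0)b^2/4+o(b^2)$. Hence Assumption~\ref{as:z} holds, with $H_{-1}=p_1(0)C_0/4$.

\emph{Data efficiency.} In the blocks $(1,t,z)$, we have $\sI=\operatorname{diag}(m,\ \E[q(1-q)t^2],\ mS)$, and $C_0=\operatorname{diag}(1,S)$. The squared residual $\sigma(-yt)^2$ is $q^2$ if $y=\sgn t$ and $(1-q)^2$ otherwise, so
\[
\sJ-\sI=\E\big[q(1-2q)\chi\,(\varphi-1)\,xx^\top\big].
\]
By \eqref{eq:phi}, only the $z$ block of this matrix is nonzero. It equals $-(1-\gamma^2)DS$, where $D=\E[q(1-2q)\chi]$. Together with the formula in \eqref{eq:limit}, this gives
\[
\kappa=1-(1-\gamma^2)\frac Dm,\qquad \DE_0=\frac{1+(d-1)\kappa}{4dm}.
\]
Finally, $(1-2\sigma(-T))(1-1/T)\,\Err\le D\le m\le\Err$. So $D/m$ and $m/\Err$ both tend to $1$ as $T\to\infty$, and the stated limits follow.
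\end{proof}

\end{document}
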